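# Rounding to within ε of the integrality gap for Multiway Cut and for Directed Multicut with fixed bipartite demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bérczi, Chandrasekaran, Király and Madan matched the integrality gap $\sqrt2$ of Linear 3-Cut with a rounding scheme obtained from a differential equation. We show that, up to an arbitrarily small loss, such schemes can be produced mechanically. For every fixed $\epsilon>0$, we give deterministic polynomial-time algorithms whose ratio is at most $\epsilon$ above the worst-case integrality gap of the standard LP for three problems: Multiway Cut with any number of terminals, 0-Extension with a fixed rational metric, and Directed Multicut with a fixed bipartite demand graph.

Assuming the Unique Games Conjecture (UGC), known hardness results make these ratios optimal up to $\epsilon$. A reduction gives algorithms that are optimal in the same sense for every fixed directed demand graph. We also prove that these gaps, including the limiting gap of Multiway Cut, can be computed to within $\epsilon$ in doubly exponential time. We do not evaluate them. The main step converts a rounding scheme for a finite grid into one for the whole simplex or cube, with a loss that vanishes at an explicit rate.

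## 1 Introduction

We study three terminal cut problems whose hardness of approximation is governed by the integrality gap of a linear program.

In **Multiway-Cut**, an edge-weighted graph with $k$ terminals has to be split into $k$ parts, one for each terminal, so that the edges between parts have minimum weight. The relaxation of Călinescu, Karloff and Rabani [10] maps the nodes into the probability simplex, with the terminals at its vertices. It charges each edge half the $\ell_1$-distance of its ends. We write $\gamma_k$ for its integrality gap and put $\gamma:=\sup_k\gamma_k$. It is known that $\gamma\le 3/2$ [10].

In **$\mu$-0-Extension**, $\mu$ is a fixed metric on a finite set $A$ of terminals. We seek a map $\psi$ from the nodes to $A$ that fixes $A$ and minimizes $\sum_{uv}w_{uv}\,\mu(\psi(u),\psi(v))$. The earthmover relaxation [13] assigns a distribution on $A$ to each node and charges transportation distances. Its gap is denoted by $\alpha(\mu)$. The uniform metric on $k$ points has gap $\gamma_k$.

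In **$H$-Dir-Multicut**, $H$ is a fixed loopless digraph on the terminals with at least one arc. Its arcs are called demands. We must delete a minimum weight set of arcs from an input digraph so that $s$ cannot reach $t$ for any demand $st$. The distance LP asks for nonnegative arc lengths that put every demand pair at distance at least 1. Its gap is denoted by $\alpha(H)$. We call $H$ *bipartite* if the terminals are divided into sources and sinks and every demand goes from a source to a sink.

Assuming UGC, the following are NP-hard for every $\epsilon>0$:

- approximating Multiway-Cut with $k$ terminals within $\gamma_k-\epsilon$, and $\mu$-0-Extension within $\alpha(\mu)-\epsilon$ (Manokaran, Naor, Raghavendra and Schwartz [22]);
- approximating $H$-Dir-Multicut within $\alpha(H)-\epsilon$, for bipartite $H$ (Chekuri and Madan [14]).

These theorems leave two questions open. Can a solution within the gap be *found* efficiently? Can the gap itself be determined?

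### 1.1 Motivations

**Linear cuts and graph limits.** Linear $k$-Cut is the directed multicut problem with demands $t_it_j$ for $i<j$. For $k=3$, Bérczi, Chandrasekaran, Király and Madan [3] answered both questions, with the constant $\sqrt2$. Their lower bound is a sequence of weighted grids, and their upper bound is a continuous distribution over cuts. An informal limit of the grids guided the choice of this distribution. Their work suggests asking whether one sufficiently fine grid always contains enough information to round every instance almost optimally. We prove that it does.

**Multiway Cut.** The value $\gamma_3=12/11$ is known and is attained by an algorithm [15, 18]. For unbounded $k$, a series of explicit schemes has lowered the approximation ratio to $1.2965$ [24] and then to $1.2787$ [7]. Lower bounds on $\gamma$ have progressed through [1, 4] to $1.2325$ [11]. Karger, Klein, Stein, Thorup and Young [18] proved by duality that a rounding scheme of ratio $\gamma_k$ exists, but that proof supplies no efficient algorithm. To our knowledge, neither an algorithm approaching $\gamma_k$ nor a procedure computing $\gamma_k$ to a prescribed accuracy was known for any $k\ge4$.

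**Generic rounding.** Raghavendra and Steurer [23] answered both questions for maximum constraint satisfaction. Kumar, Manokaran, Tulsiani and Vishnoi [20] gave generic LP rounding for monotone covering and packing problems. The method of [23] incurs an error proportional to the total weight, which can be far larger than the optimum of a cut problem. A rounding algorithm matching the gap of every finite-valued minimization CSP was announced in [17], but that part of the paper was later withdrawn; see the account in [16].

### 1.2 Results

Our main results are the following.

**Theorem 1.1.** *For every fixed $\epsilon>0$, Multiway-Cut has a deterministic polynomial-time $(\gamma+\epsilon)$-approximation, where $k$ is part of the input. The constant $\gamma$ can be computed to within $\epsilon$ in time $2^{2^{\mathrm{poly}(1/\epsilon)}}$. Moreover, $\gamma-\gamma_k\le10k^{-1/3}$ for all $k\ge2$.*

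For a demand graph, let $m$ be the number of terminals. For a metric on at least two points, scaled to have smallest positive distance 1, let $m:=\max\{|A|,\lceil\max\mu\rceil\}$.

**Theorem 1.2.** *Fix a bipartite demand graph $H$ or a rational metric $\mu$, and let $\alpha$ be the corresponding gap. For every fixed $\epsilon>0$, a deterministic polynomial-time algorithm finds a solution of cost at most $\alpha+\epsilon$ times the LP optimum. The number $\alpha$ can be computed to within $\epsilon$ in time $2^{2^{\mathrm{poly}(m/\epsilon)}}$ times a polynomial in the encoding length of $H$ or $\mu$.*

Assuming UGC, the ratios in both theorems are optimal up to $\epsilon$. The next theorem covers demand graphs that are not bipartite, and in particular Linear $k$-Cut for every fixed $k$.

**Theorem 1.3.** *For every demand graph $H$ there is a number $\tau(H)$, computable from $H$ to any accuracy, with the following properties. For every fixed $\epsilon>0$, $H$-Dir-Multicut has a deterministic polynomial-time $(\tau(H)+\epsilon)$-approximation. Assuming UGC, approximating it within $\tau(H)-\epsilon$ is NP-hard.*

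The dependence on $\epsilon$ is far too large to yield new numerical bounds. We also make no claim about general minimization CSPs.

**Approximation.** On a fixed grid, the best rounding scheme is the solution of a finite LP. One cannot simply move each node to a nearby grid point and apply that scheme. In the geometry of directed multicut with $d$ sources, a short diagonal step crosses the $d$ families of grid hyperplanes separately. Its expected length grows by a factor of $d$, however fine the grid is.

We instead average the grid labeling over a neighborhood of each node. This produces a new fractional solution whose cost is bounded by the guarantee of the grid scheme. We prove that, at a random scale, almost all of this cost lies where essentially only two labels meet. There, a second rounding loses almost nothing.

Transforming an LP solution before rounding it is an idea of Buchbinder, Schwartz and Weizman [9]. Our telescoping sum over scales is a form of the coarse differentiation of Eskin, Fisher and Whyte; see [12, 21] for related arguments about cuts. A qualitative analogue in the calculus of variations is the density of polyhedral partitions [6].

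**Integrality gap.** Finite grids give lower bounds on the gap, and for Multiway-Cut they have been used in this way since [18]. We show that the grid of mesh $1/N$ underestimates the gap by at most $\mathrm{poly}(m)/(\log N)^{1/3}$. Some error is unavoidable, since the grid values are rational and the gap in [3] is not.

**Organization.** Section 2 constructs the rounding scheme. Section 3 relates it to the integrality gap and proves Theorem 1.2. Sections 4 and 5 prove Theorems 1.1 and 1.3.

## 2 A rounding scheme from a finite grid

Logarithms are binary. We write $O^*(t)$ for a quantity of absolute value at most $m^Ct$, where $C$ is an absolute constant. Note that $m\ge2$.

### 2.1 Two geometries

In both cases we specify a polytope $K\subseteq[0,1]^d$ whose vertex set $A$ is the set of *labels*. We also specify a length function $\|\cdot\|$ on $\mathbb R^d$ and a set of directions $U\subseteq\{-1,0,1\}^d$. Each terminal has a position in $A$ and a set of allowed labels.

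**The cube.** Let $H$ be bipartite with sources $s_1,\dots,s_d$. Put
$$K:=[0,1]^d,\qquad \|v\|:=\max\{0,v_1,\dots,v_d\},\qquad U:=\{\mathbf 1,-e_1,\dots,-e_d\}.$$
The source $s_i$ has position $\mathbf 1-e_i$ and allows the labels $a$ with $a_i=0$. For a sink $t$, let $\chi_t$ be the indicator vector of $\{i: s_it\text{ is a demand}\}$. The sink has position $\chi_t$ and allows the labels $a\ge\chi_t$.

**The simplex.** Identify the points of the metric $\mu$ with $A=\{0,e_1,\dots,e_d\}$, and let $K$ be their convex hull. Put $U:=\{b-a:a,b\in A,\ a\ne b\}$ and
$$\|v\|:=\min\Big\{\sum_{a\ne b}f_{ab}\,\mu(a,b):\ f\ge0,\ \sum_{a\neq b}f_{ab}(b-a)=v\Big\}.$$
The terminal $a$ has position $a$ and allows only the label $a$. We write $(p_a)_{a\in A}$ for the barycentric coordinates of $p\in K$. By the triangle inequality for $\mu$, the length $\|p'-p\|$ is the transportation distance, and $\|b-a\|=\mu(a,b)$. Also, $\sum_a|p'_a-p_a|\le2\|p'-p\|$.

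In both geometries, $\|\cdot\|$ is subadditive and positively homogeneous. Every $v\in\mathbb R^d$ has a representation
$$v=\sum_{u\in U}f_uu,\qquad f\ge0,\qquad \sum_{u\in U}f_u\|u\|=\|v\|. \tag{1}$$
For the cube, take $f_{\mathbf 1}=\|v\|$. We also use the following immediate facts:

- $d<m$, $|U|\le m^2$, and $U\setminus\{u\}$ spans $\mathbb R^d$ for each $u\in U$;
- $\|v\|\le m^2|v|_\infty$, and each $u\in U$ has $\|u\|=0$ or $\|u\|\ge1$;
- distinct labels satisfy $\|b-a\|\le m$ and $\|b-a\|+\|a-b\|\ge1$.

A *rounding scheme of ratio $\beta$* is a random map $\rho:K\to A$ that gives an allowed label to the position of each terminal and satisfies
$$\mathbb E\|\rho(x')-\rho(x)\|\le\beta\|x'-x\|\qquad\text{for all }x,x'\in K.$$

There is always a scheme of ratio $2m$. In the cube, compare all coordinates with one uniform threshold in $(0,1)$. In the simplex, use exponential clocks [8], a variant of the rounding of [19]. Draw independent unit exponential variables $Z_a$, and send a probability vector $\pi$ to $\kappa(\pi):=\arg\min_aZ_a/\pi_a$, breaking ties in a fixed order. Then
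$$\Pr[\kappa(\pi)\ne\kappa(\pi')]\le\sum_a|\pi_a-\pi'_a|. \tag{2}$$
Indeed, both vectors choose $a$ with probability at least $\min(\pi_a,\pi'_a)/\sum_b\max(\pi_b,\pi'_b)$, and summing over $a$ gives (2).

Let $G_N:=NK\cap\mathbb Z^d$. A labeling $\varphi:G_N\to A$ is *admissible* if $\varphi(Nt)$ is an allowed label whenever $t$ is the position of a terminal. Let $\alpha_N$ be the least $\beta$ for which some distribution over admissible labelings satisfies
$$\mathbb E\|\varphi(y')-\varphi(y)\|\le\frac{\beta}{N}\|y'-y\|\qquad\text{for all }y,y'\in G_N. \tag{3}$$
This is a finite linear program. Restricting the schemes above to the grid shows that $\alpha_N\le2m$.

**Theorem 2.1.** *There is an absolute constant $C_0$ such that, whenever $\log N\ge m^{C_0}$, there is a rounding scheme of ratio $\alpha_N+O^*((\log N)^{-1/3})$.*

### 2.2 Smoothing

Set
$$J:=\lfloor\tfrac12\log N\rfloor,\qquad \delta:=1/\lceil J^{1/3}\rceil,\qquad L:=\frac{\delta N}{3d}.$$
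For $C_0$ large enough, we have $\delta\le1/(4m)$ and $3m^22^J\le L$.

Let $\varphi$ be drawn from an optimal distribution in (3). Extend it to $NK$ by $\varphi(y):=\varphi(\lfloor y\rfloor)$. Applying (3) in both directions gives
$$\Pr[\varphi(y)\ne\varphi(y')]\le\frac{4m^3(|y-y'|_\infty+1)}N\qquad\text{for all }y,y'\in NK. \tag{4}$$

Let $\xi:=\sum_{u\in U}\omega_uu$, where the $\omega_u$ are independent and uniform on $[0,1]$. For $i\in\{0,1\}$, let $\xi^{u,i}$ be obtained from $\xi$ by setting $\omega_u=i$. All these vectors lie in $[-m^2,m^2]^d$.

**Smoothed Grid Rounding**

1. Independently draw $\varphi$, a uniform scale $r\in\{1,2,4,\dots,2^{J-1}\}$, and a uniform shift $z\in[L,2L]^d$.
2. Define $y(x):=(1-\delta)Nx+z$ and $\Phi(y):=\mathbb E_\xi\,\varphi(y+r\xi)\in K$.
3. Independently draw the decoder $\sigma:K\to A$ of Lemma 2.3.
4. Put $\rho(x):=\sigma(\Phi(y(x)))$. Return $\rho$ if every terminal receives an allowed label, and otherwise start again.

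Since $[0,1/d]^d\subseteq K$, we have $y(x)+v\in NK$ whenever $x\in K$ and $|v|_\infty\le L$. Hence $\varphi$ is defined at every point used below. Until the last step of the proof, all expectations refer to a single trial without the restart.

**Lemma 2.1.** *The function $\Phi$ is continuously differentiable near $y(K)$, and for $u\in U$,*
$$\partial_u\Phi(y)=\frac1r\,\mathbb E_\xi\big[\varphi(y+r\xi^{u,1})-\varphi(y+r\xi^{u,0})\big]. \tag{5}$$
*For every $v\in\mathbb R^d$,*
$$\mathbb E_\varphi\|\partial_v\Phi(y)\|\le\frac{\alpha_N}N\|v\|\qquad\text{and}\qquad\|\partial_v\Phi(y)\|\le\frac mr\|v\|. \tag{6}$$

*Proof.* The vector $\xi^{u,0}$ has a density, so $\Psi(y):=\mathbb E_\xi\,\varphi(y+r\xi^{u,0})$ is continuous. We have $\Phi(y)=\int_0^1\Psi(y+r\omega u)\,d\omega$. Therefore $\partial_u\Phi(y)=(\Psi(y+ru)-\Psi(y))/r$, which is (5). These derivatives are continuous and $U$ spans $\mathbb R^d$, so $\Phi$ is continuously differentiable.

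By (1), it suffices to prove (6) for $v=u\in U$. The two arguments of $\varphi$ in (5) differ by the integer vector $ru$, and so do their integer parts. The first bound follows from (3) and the convexity of $\|\cdot\|$. If $\|u\|=0$, this also gives the second bound for every $\varphi$ in the support. Otherwise $\|u\|\ge1$, and the second bound holds because differences of labels have length at most $m$. ∎

### 2.3 Three labels rarely meet

Fix $x\in K$. For offsets $\zeta_1,\zeta_2,\zeta_3\in[-m^2,m^2]^d$, let $R(\zeta_1,\zeta_2,\zeta_3)$ indicate that the three labels $\varphi(y(x)+r\zeta_i)$ are pairwise distinct. Inequality (4) gives $\mathbb E[R/r]=O^*(1/N)$. The next lemma gains a factor of $J$.

**Lemma 2.2.** *For every $x\in K$ and all such offsets,*
$$\mathbb E\big[R(\zeta_1,\zeta_2,\zeta_3)/r\big]=O^*\Big(\frac1{JN}\Big).$$
*The same bound holds for random offsets that are independent of $(\varphi,r,z)$.*

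Call a three-term arithmetic progression a *peak* if the label of its middle point differs from the labels of both ends.

**Claim 2.1.** *Suppose that $P_1,P_2,P_3$ have distinct labels. Then one of at most 13 progressions is a peak. The terms of these progressions are fixed affine combinations of $P_1,P_2,P_3$, whose coefficients have absolute sum at most 3.*

*Proof.* Call the labels $1,2,3$, and suppose that none of the progressions below is a peak. The progressions $(P_1,P_2,2P_2-P_1)$ and $(P_1,P_3,2P_3-P_1)$ show that $2P_2-P_1$ has label 2 and $2P_3-P_1$ has label 3. The midpoint $S:=P_2+P_3-P_1$ of these two points therefore has label 2 or 3. By symmetry, assume that it has label 2.

The progression $(S,P_3,P_1+P_3-P_2)$ shows that $P_1+P_3-P_2$ has label 3. The progression $(P_2,P_1,2P_1-P_2)$ shows that $2P_1-P_2$ has label 1. Now $(P_1+P_3)/2$ is the midpoint of each of the pairs
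$$\{P_1,P_3\},\qquad\{P_2,\ P_1+P_3-P_2\},\qquad\{2P_1-P_2,\ S\}.$$
Its label lies in $\{1,3\}\cap\{2,3\}\cap\{1,2\}=\emptyset$, a contradiction. Counting both cases, we used $3+2\cdot5$ progressions. ∎

*Proof of Lemma 2.2.* Write $Y:=y(x)$. Fix $\zeta$ and $v$ such that $\zeta-v$ and $\zeta+v$ lie in $[-3m^2,3m^2]^d$. For a fixed scale $r$, let $P(r)$ be the probability that
$$Y+r(\zeta-v),\quad Y+r\zeta,\quad Y+r(\zeta+v)$$
is a peak. By Claim 2.1, it suffices to show that $\sum_rP(r)/r=O^*(1/N)$, where the sum is over the $J$ scales.

Let $g(r):=\Pr[\varphi(Y)\ne\varphi(Y+rv)]$. Given $Y$, the probability in this definition is $O^*(r/N)$ by (4). The point $Y$ is uniform on a cube of side $L$. Translating it by $r\zeta$ or $r(\zeta-v)$ changes its law by $O^*(r/L)$ in total variation. Such a translation therefore changes $g(r)$ and $g(2r)$ by $O^*(r^2/(NL))$.

Any three labels satisfy
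$$\mathbb 1[b\notin\{a,c\}]\le\mathbb 1[a\ne b]+\mathbb 1[b\ne c]-\mathbb 1[a\ne c].$$
Taking expectations and dividing by $r$, we obtain
$$\frac{P(r)}r\le2\Big(\frac{g(r)}r-\frac{g(2r)}{2r}\Big)+O^*\Big(\frac r{NL}\Big).$$
The sum over the scales telescopes to at most $2g(1)+O^*(2^J/(NL))=O^*(1/N)$. The statement for random offsets follows by averaging. ∎

### 2.4 Decoding

Fix $x,x'\in K$. Put $\ell:=\|x'-x\|$ and $v:=(1-\delta)N(x'-x)$. For $t\in[0,1]$, let
$$y:=y(x+t(x'-x)),\qquad p=p(t):=\Phi(y),\qquad \dot p:=\partial_v\Phi(y).$$
By Lemma 2.1,
$$\mathbb E\|\dot p\|\le\alpha_N\ell\qquad\text{and}\qquad\|\dot p\|\le mN\ell/r. \tag{7}$$
For a random map $\sigma:K\to A$ and $t<1$, define
$$\mathrm{dens}(t):=\limsup_{\eta\downarrow0}\frac1\eta\,\mathbb E_\sigma\big\|\sigma(p(t+\eta))-\sigma(p(t))\big\|.$$
In this subsection, the indicator $R$ refers to the point $x+t(x'-x)$.

**Lemma 2.3.** *In each geometry there is a random map $\sigma:K\to A$ such that*

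1. *$\sigma(a)=a$ for all $a\in A$;*
2. *$\mathbb E\|\sigma(p')-\sigma(p)\|\le8m\|p'-p\|$ for all $p,p'\in K$;*
3. *$\mathbb E\,\mathrm{dens}(t)\le\big(\alpha_N+O^*(\delta+\delta^{-2}J^{-1})\big)\ell$ for all $x,x'$ and $t$.*

*Proof for the cube.* We merge nearly equal coordinates and then apply a common threshold. Define
$$h_i(p):=\max_{S\subseteq[d],\ i\in S}\Big(\min_{j\in S}p_j+\delta|S|\Big).$$
Clearly $p_i+\delta\le h_i(p)\le p_i+d\delta$ and $h_i(p')-h_i(p)\le\|p'-p\|$. Moreover,
$$|p_i-p_j|\le\delta\quad\Longrightarrow\quad h_i(p)=h_j(p). \tag{8}$$
To see this, take a maximizing set $S$ for $i$. If $j\notin S$, adding $j$ lowers the minimum by at most $\delta$ and raises the second term by $\delta$. Hence $h_j\ge h_i$, and symmetry gives (8).

Draw $\theta$ uniformly from $[2d\delta,1]$, and let $\sigma(p)_i:=\mathbb 1[h_i(p)>\theta]$. Property 1 is immediate. A given bit rises from 0 at $p$ to 1 at $p'$ with probability at most $\|p'-p\|/(1-2d\delta)$. A union bound gives property 2.

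Call $p$ *aligned* if any two of its coordinates that lie in $(0,1)$ differ by less than $\delta$. Near an aligned point, the bits of the integral coordinates are constant. All the other bits are equal to each other, by (8). Thus no union bound is needed, and
$$\mathrm{dens}(t)\le\frac{\|\dot p\|}{1-2d\delta}+8m\|\dot p\|\cdot\mathbb 1[p\text{ is not aligned}]. \tag{9}$$

Applying (3) to pairs of length zero shows that $\varphi$ is monotone. Hence $\varphi(y+r\xi)$ always lies between $a:=\varphi(y-rm^2\mathbf 1)$ and $b:=\varphi(y+rm^2\mathbf 1)$. Let
$$\lambda:=\Pr_\xi[\varphi(y+r\xi)\notin\{a,b\}]=\mathbb E_\xi\, R(-m^2\mathbf 1,\xi,m^2\mathbf 1).$$
If $a_i=b_i$, then $p_i$ is integral. Every other coordinate of $p$ lies in $[\pi,\pi+\lambda]$, where $\pi:=\Pr_\xi[\varphi(y+r\xi)=b]$. So $p$ is aligned when $\lambda<\delta$, and the indicator in (9) is at most $\lambda/\delta$.

By (7) and Lemma 2.2, the last term of (9) has expectation at most
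$$\frac{8m^2N\ell}{\delta}\,\mathbb E[\lambda/r]=O^*\Big(\frac{\ell}{\delta J}\Big).$$
The first term has expectation at most $(\alpha_N+O^*(\delta))\ell$. ∎

*Proof for the simplex.* We discard small coordinates and then use exponential clocks. Put
$$\pi_a(p):=\frac{(p_a-\delta)^+}{\sum_b(p_b-\delta)^+},\qquad\sigma(p):=\kappa(\pi(p)).$$
Property 1 is immediate. The denominator is at least $1-m\delta\ge3/4$. Hence $\sum_a|\pi_a(p')-\pi_a(p)|\le\frac83\sum_a|p'_a-p_a|$, and (2) gives property 2.

Let $\xi',\xi''$ be independent copies of $\xi$. For a further independent offset $\zeta$, put $T(\zeta):=\mathbb E\,R(\xi',\xi'',\zeta)$, averaging over the offsets only. Lemma 2.2 gives $\mathbb E[T(\zeta)/r]=O^*(1/(JN))$.

Let $p_a\ge p_b$ be the two largest coordinates of $p$, so that $p_a\ge1/m$. Since $p_c=\Pr_\xi[\varphi(y+r\xi)=c]$ for every label $c$, we have
$$p_a\,p_b\,\Pr_\zeta[\varphi(y+r\zeta)\notin\{a,b\}]\le T(\zeta). \tag{10}$$
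We distinguish three cases.

**Case 1:** $p_b<\delta$. The decoder is constant near $p$, so $\mathrm{dens}(t)=0$.

**Case 2:** $p_b\ge\delta$, and $p_c<\delta$ for all $c\notin\{a,b\}$. Near $p$, only $a$ and $b$ can be chosen. The decoder chooses $b$ when the uniform variable $Z_b/(Z_a+Z_b)$ is below
$$\pi_b=\frac{(p_b-\delta)^+}{p_a+p_b-2\delta}.$$
This denominator is at least $1-m\delta$. For $p'$ near $p$, put $e:=\sum_{c\ne a,b}|p'_c-p_c|$. The reciprocal of the denominator changes by at most $2e$ between $p$ and $p'$, so
$$\mathbb E_\sigma\|\sigma(p')-\sigma(p)\|=\mu(a,b)\,|\pi_b(p')-\pi_b(p)|\le\frac{\mu(a,b)|p'_b-p_b|}{1-m\delta}+2me.$$
From $p'-p=\sum_{c\ne a}(p'_c-p_c)(c-a)$ we get $\mu(a,b)|p'_b-p_b|\le\|p'-p\|+me$. Therefore
$$\mathrm{dens}(t)\le\frac{\|\dot p\|}{1-m\delta}+4m\sum_{c\ne a,b}|\dot p_c|.$$
Represent $v$ as in (1). The coefficients are not random, and $\sum_uf_u\le N\ell$ because every $u\in U$ has length at least 1. By (5) and (10),
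$$\sum_{c\ne a,b}|\dot p_c|\le\frac m{\delta r}\sum_{u\in U}f_u\big(T(\xi^{u,0})+T(\xi^{u,1})\big).$$

**Case 3:** at least three coordinates are $\delta$ or more. Then $T(\xi)\ge\delta^2/m$ by (10). Property 2 and (7) give
$$\mathrm{dens}(t)\le8m\|\dot p\|\le\frac{8m^3N\ell}{\delta^2r}\,T(\xi).$$

In all three cases,
$$\mathrm{dens}(t)\le\frac{\|\dot p\|}{1-m\delta}+\frac{4m^2}{\delta r}\sum_uf_u\big(T(\xi^{u,0})+T(\xi^{u,1})\big)+\frac{8m^3N\ell}{\delta^2r}T(\xi).$$
Taking expectations proves property 3. ∎

*Proof of Theorem 2.1.* Fix $\varphi,r,z$, and let $F(t):=\mathbb E_\sigma\|\sigma(p(t))-\sigma(p(0))\|$. This function is Lipschitz by property 2. The triangle inequality gives $F'(t)\le\mathrm{dens}(t)$ almost everywhere. Integrating over $t$ and applying property 3, we find that a single trial satisfies
$$\mathbb E\|\rho(x')-\rho(x)\|\le\big(\alpha_N+O^*(J^{-1/3})\big)\|x'-x\|.$$

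It remains to account for the restart. Consider a terminal with position $x$. The label $a:=\varphi(Nx)$ is allowed for it, and $|y(x)+r\xi-Nx|_\infty\le\delta N$. By (4),
$$\mathbb E\,|\Phi(y(x))-a|_\infty\le\Pr[\varphi(y(x)+r\xi)\ne\varphi(Nx)]=O^*(\delta).$$
Properties 1 and 2, the latter used in both directions, now give $\Pr[\rho(x)\ne a]=O^*(\delta)$.

There are at most $m$ terminals. So a trial fails with probability $O^*(\delta)$, which is below $1/2$ for $C_0$ large enough. Costs are nonnegative, so conditioning on success multiplies each expected cost by at most $1+O^*(\delta)$. Since $\alpha_N\le2m$, the theorem follows. ∎

## 3 Integrality Gap

Let $\alpha$ stand for $\alpha(H)$ in the cube and for $\alpha(\mu)$ in the simplex.

**Theorem 3.1.** *For every $N\ge2$,*
$$\alpha_N\le\alpha\le\alpha_N+O^*\big((\log N)^{-1/3}\big).$$

### 3.1 Proof of convergence

**Lemma 3.1.** *A rounding scheme of ratio $\beta$ turns every LP solution into an almost surely feasible solution whose expected cost is at most $\beta$ times the LP cost.*

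*Proof.* For 0-Extension, apply the scheme to the points of the LP solution.

For multicut, map each node $v$ to the point $x(v)$ with coordinates $x_i(v):=\min\{1,\mathrm{dist}(s_i,v)\}$, using the LP lengths. For every arc $uv$, the quantity $\|x(v)-x(u)\|$ is at most its LP length. Delete $uv$ if $\|\rho(x(v))-\rho(x(u))\|=1$. The bound on the cost follows.

For a demand $s_it$, we have $x(s_i)\le\mathbf 1-e_i$ and $x(t)\ge\chi_t$. The scheme almost surely preserves these comparisons, since they correspond to pairs of length zero. Thus bit $i$ is 0 at $s_i$ and 1 at $t$, and every path from $s_i$ to $t$ contains a deleted arc. ∎

In particular $\alpha\le2m$. Moreover, $\mathrm{OPT}\le\alpha\cdot\mathrm{LP}$ holds even when $\mathrm{LP}=0$.

**Lemma 3.2.** *For every $N$, we have $\alpha_N\le\alpha$.*

*Proof.* By the minimax theorem, it suffices to find, for each nonnegative weighting $w$ of the ordered pairs of $G_N$, an admissible $\varphi$ with
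$$\sum_{y,y'} w_{yy'}\|\varphi(y')-\varphi(y)\|\le\alpha W,\qquad\text{where }W:=\frac1N\sum_{y,y'} w_{yy'}\|y'-y\|.$$

In the simplex, regard the weighted grid as an instance whose terminals are its corners. The map $y\mapsto y/N$ is an LP solution of cost $W$, so an optimal labeling works.

In the cube, take the complete digraph on $G_N$ with weights $w$. Add the terminals as new nodes, with arcs $s_i\to N(\mathbf 1-e_i)$ and $N\chi_t\to t$ of weight greater than $\alpha W$. Give these arcs length 0, and give each grid arc $yy'$ length $\|y'-y\|/N$. For a demand $s_it$, coordinate $i$ rises from 0 to $N$ along every path from $s_i$ to $t$. The lengths are therefore feasible.

Hence some multicut has weight at most $\alpha W$, and it contains only grid arcs. Delete it, and set $\varphi(y)_i=0$ exactly when $y$ is reachable from $s_i$. This labeling is admissible, and every pair that it charges is a deleted arc. ∎

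*Proof of Theorem 3.1.* The lower bound is Lemma 3.2. If $\log N\ge m^{C_0}$, the upper bound follows from Theorem 2.1 and Lemma 3.1. For smaller $N$, it follows from $\alpha\le2m$. ∎

### 3.2 The algorithm

We use the following theorem [2]. For rational polynomials of bounded degree in a fixed number of real variables, all realizable sign patterns can be listed in time polynomial in the input length.

*Proof of Theorem 1.2.* We may assume $\epsilon\le1$. Choose $N$ with $\log N=\mathrm{poly}(m/\epsilon)$ so that Theorem 2.1 applies with error at most $\epsilon$. Program (3) has one variable for each of at most $2^{d(N+1)^d}$ labelings, besides $\beta$. Solving it takes the stated time and yields $\alpha_N\in[\alpha-\epsilon,\alpha]$. By Lemma 3.2, the resulting scheme has ratio at most $\alpha+\epsilon$.

To derandomize the scheme, enumerate the constantly many pairs $(\varphi,r)$. The remaining randomness consists of a fixed number of real parameters, namely $z$ together with $\theta$ or the clocks $Z_a$.

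The function $\Phi$ is a finite combination of translates of a box spline with integer directions. It is therefore piecewise polynomial, with rational coefficients, on finitely many rational polyhedra [5]. Consequently, $\rho(x)$ is determined by the signs of a fixed finite family of rational polynomials in $x$ and the parameters.

Solve the LP of the input instance and substitute the points of its $n$ nodes. This gives $O(n)$ polynomials in the parameters. List their sign patterns, form the corresponding solutions, and return the cheapest feasible one. By Lemma 3.1, its cost is at most $(\alpha+\epsilon)\,\mathrm{LP}$. ∎

## 4 Multiway Cut with many terminals

We now remove the dependence on $k$ by hashing the terminals into a constant number of buckets. Write $\Delta_k$ for the probability simplex in $\mathbb R^k$, with $\|v\|=\frac12|v|_1$.

**Lemma 4.1.** *Let $q\ge64$ and $\eta:=q^{-1/3}$. If $\Delta_q$ has a rounding scheme of ratio $\beta$, then every $\Delta_k$ has one of ratio $\beta(1+4\eta)+4\eta$.*

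*Proof.* Let $\rho$ be the given scheme, conjugated by a uniformly random permutation of $[q]$. Then labels with equal coordinates in a point $p$ are equally likely to be $\rho(p)$. Independently, draw $\theta$ uniformly from $[\eta,2\eta]$, and draw a map $h:[k]\to[q]$ with uniform, pairwise independent values.

For $x\in\Delta_k$, define
$$S(x):=\{i:x_i>\theta\},\qquad y_i:=\frac{(x_i-\theta)^+}{1-\theta},\qquad p(x):=\sum_iy_ie_{h(i)}+\Big(1-\sum_iy_i\Big)\frac{\mathbf 1}q.$$
We have $|S(x)|\le1/\eta$. Also $\sum_iy_i\le1$, so $p(x)\in\Delta_q$.

Assign $x$ to the smallest $i\in S(x)$ with $h(i)=\rho(p(x))$. If there is none, assign it to terminal 1. The vertex $e_i$ is assigned to $i$, since $S(e_i)=\{i\}$ and $p(e_i)=e_{h(i)}$.

Let $x,x'\in\Delta_k$. The total increase and the total decrease of the $y_i$ are each at most $\|x'-x\|/(1-\theta)$. Hence
$$\|p(x')-p(x)\|\le\frac12\Big(\sum_i|y'_i-y_i|+\Big|\sum_i(y'_i-y_i)\Big|\Big)\le\frac{\|x'-x\|}{1-\theta}\le(1+4\eta)\|x'-x\|.$$
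So the two points choose different buckets with probability at most $\beta(1+4\eta)\|x'-x\|$.

Suppose that they choose the same bucket but different terminals. Then that bucket is $h(i)$ for some $i$ lying in exactly one of $S(x)$ and $S(x')$. For a given $i$, the threshold separates $x_i$ from $x'_i$ with probability at most $|x_i-x'_i|/\eta$. Fix such a threshold, and assume by symmetry that $i\notin S(x)$.

The event $h(i)\in h(S(x))$ has probability at most $1/(\eta q)$. Otherwise $h(i)$ is one of at least $q/2$ buckets outside $h(S(x))$. These buckets have equal coordinates in $p(x)$, so $\rho$ selects $h(i)$ with probability at most $2/q$. Altogether,
$$\Pr[\rho(p(x))=h(i)\mid\theta]\le\frac1{\eta q}+\frac2q\le\frac2{\eta q}.$$
Summing over $i$, the additional separation probability is at most
$$\frac{2|x'-x|_1}{\eta^2q}=4\eta\|x'-x\|.\qquad∎$$

*Proof of Theorem 1.1.* By Theorem 2.1 and Lemma 3.2, the simplex $\Delta_q$ has schemes of ratio arbitrarily close to $\gamma_q\le3/2$. Lemma 4.1 then gives $\gamma\le\gamma_q+10q^{-1/3}$ for $q\ge64$. For smaller $q$, this inequality is trivial.

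Let $q\ge64$ be the least power of 8 with $10q^{-1/3}\le\epsilon/2$. Computing $\gamma_q$ to within $\epsilon/2$ by Theorem 1.2 determines $\gamma$ to within $\epsilon$ in the stated time.

For the algorithm, apply Lemma 4.1 to Smoothed Grid Rounding with ratio at most $\gamma_q+\epsilon/4$. The resulting ratio is at most $\gamma+\epsilon$. Since $q$ is a power of two, there is a pairwise independent family of maps $h$ whose size is polynomial in $k$. Enumerate this family, the permutations of $[q]$, and the pairs $(\varphi,r)$.

The range of $\theta$ splits into $O(nk)$ intervals on which the sets $S(x)$ of all nodes are constant. On each interval, $p(x)$ is a rational function of $\theta$ of bounded degree. We can thus list all outcomes as in Section 3.2, with $\theta$ as one more real parameter, and return the cheapest feasible one. ∎

## 5 Arbitrary demand graphs

Let $\mathcal Q$ be the set of inclusionwise maximal preorders on the terminals that contain no demand of $H$. For $Q\in\mathcal Q$, define a bipartite demand graph $H_Q$ as follows. It has a source $a'$ and a sink $a''$ for every terminal $a$, and a demand $a'b''$ whenever $(a,b)\notin Q$. Put
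$$\tau(H):=\max_{Q\in\mathcal Q}\alpha(H_Q).$$
This number is computable to any accuracy by Theorem 1.2.

*Proof of Theorem 1.3.* In both reductions, the added arcs receive a weight so large that no solution within the relevant ratio deletes them. This is possible because deleting all original arcs is feasible.

For the algorithm, add arcs $a'\to a\to a''$ to the input for each terminal $a$. Apply Theorem 1.2 to every $H_Q$, and return the cheapest answer. Each answer is feasible for $H$, because $Q$ contains no demand. After an optimal solution is deleted, reachability among the terminals is a preorder contained in some $Q\in\mathcal Q$. That solution is feasible for $H_Q$, so the ratio is at most $\tau(H)+\epsilon$.

For hardness, choose $Q$ with $\alpha(H_Q)=\tau(H)$, and take an instance of $H_Q$-Dir-Multicut. Add a new node $a$ for each terminal of $H$. Add the arcs $a''\to a\to a'$, and the arcs $a\to b$ for all $(a,b)\in Q$ with $a\neq b$. We claim that a set $F$ of original arcs is feasible for $H_Q$ exactly when it is feasible for $H$ in the new digraph.

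Suppose that $F$ is feasible for $H_Q$, and delete it. Split any path between new nodes at its new nodes. A piece from $a$ to $b$ is either an added arc or contains a path from $a'$ to $b''$ in the original digraph. In both cases $(a,b)\in Q$. By transitivity, the ends of the whole path form a pair in $Q$, and hence not a demand.

Conversely, suppose that $F$ is feasible for $H$, and delete it. Reachability among the new nodes is a preorder that contains $Q$ and no demand. By maximality, it equals $Q$. So $a'$ cannot reach $b''$ when $(a,b)\notin Q$.

The reduction preserves costs, so the hardness theorem of [14] for $H_Q$ completes the proof. ∎
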